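# Lower bounds and exactly unbiased tails for the moment estimator of the conditional extreme-value index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the moment estimator of the conditional extreme-value index $\gamma$ can converge when its tuning parameters are nonrandom. If the conditional hazard rates are nonincreasing and uniformly bounded away from zero and infinity, then for every bandwidth and every intermediate sequence its error is at least $(1+o(1))(\log n)^{-2}$ with asymptotic probability at least $1/2$. This bound is attained, constant included. Next, under the usual condition on the oscillation in the covariate and for finely spaced thresholds, we characterize the tails on which a given polynomial rate is attained. All three max-domains of attraction are covered without a second-order assumption, one rate exponent being excluded when $0<\gamma<1$. For $\gamma\neq1$, these tails are those close to an explicit family on which the estimator needs no bias condition. In the Gumbel domain, they are asymptotically proportional to gamma tails with shape parameter 2. For $\gamma=1$, closeness on average suffices.

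**AMS Subject Classifications:** 62G05, 62G20, 62G30, 62G32.

**Keywords:** Extreme-value index, moment estimator, random covariate, lower bound, rate of convergence.

## 1 Introduction

Extrapolation beyond the range of a sample usually rests on the assumption that the underlying distribution lies in a max-domain of attraction (MDA). The tail is then summarized by the extreme-value index $\gamma$, which is positive in the Fréchet MDA, negative in the Weibull MDA and zero in the Gumbel MDA; see de Haan and Ferreira [7]. The moment estimator of Dekkers *et al.* [2] is a standard tool because it does not require the sign of $\gamma$ to be known.

When a random covariate is recorded with the response, the index becomes a function of that covariate. For heavy tails, see for instance Gardes and Stupfler [4]. Daouia *et al.* [1] handled the three domains with kernel versions of the Pickands estimator, and Stupfler [14] did so with a local moment estimator. Theorem 2 of [14] gives asymptotic normality under a second-order condition with parameter $\rho\neq\gamma$. In the Gumbel MDA it allows only $O(\log^2n)$ order statistics, although the limiting bias is then zero. A similar restriction appears without covariates in Drees *et al.* [3]. These results do not say where the true limit lies, nor whether tails outside the second-order model can do better.

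The closest converse results we know of concern other statistics. Mason [12] showed that consistency of the Hill estimator characterizes the Fréchet MDA. Lo [10] considered families of statistics characterizing all the domains, and Ghosh and Resnick [6] obtained converses for the mean excess plot. As for rates, Geluk *et al.* [5] linked asymptotic normality of the Hill estimator to second-order regular variation. Describing all the models on which a given estimator attains a given rate is the maxiset approach of Kerkyacharian and Picard [9].

Our purpose is to find how far Theorem 2 of [14] can be improved. In its Gumbel case, $O(\log^2)$ can be replaced by $o(\log^4)$ and by nothing larger. For nonincreasing hazard rates bounded away from zero and infinity, the corresponding lower bound holds for every bandwidth. Under the oscillation condition of [14] and a spacing condition on the thresholds, we also give a necessary and sufficient condition for each polynomial rate, apart from one exponent when $0<\gamma<1$. Our lower bounds concern the moment estimator and are not minimax bounds: without covariates, maximum likelihood attains polynomial rates when $\gamma=0>\rho$ [3].

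Section 2 sets up the framework. The results are stated in Section 3 and illustrated in Section 4. They are proved in Section 5, using lemmas established in Section 6.

## 2 The conditional moment estimator

We observe $n$ independent copies of $(X,Y)$, where $X$ takes values in a metric space and $Y>0$. A point $x$ is fixed and mostly omitted from the notation. Let $\overline F=\overline F(\cdot|x)$ and $\overline F_h$ be the survival functions of $Y$ given $X=x$ and given that $X$ lies in the closed ball $B(x,h)$. Let $U$ and $U_h$ be the left-continuous inverses of $1/\overline F$ and $1/\overline F_h$.

Throughout, $h=h(n)$ and the integers $k=k(n)$ are nonrandom and satisfy
$$h\to0,\qquad k\to\infty,\qquad t_n:=n_x/k\to\infty,\qquad\text{where } n_x=n\,\mathbb P(X\in B(x,h)).$$
Let $Y_{(1)}\ge\dots\ge Y_{(N)}$ be the responses whose covariates fall in $B(x,h)$. The estimator of [14] is
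$$\widehat\gamma_n=M^{(1)}+\frac12-\frac{[M^{(1)}]^2}{2\,(M^{(2)}-[M^{(1)}]^2)},\qquad M^{(j)}=\frac1k\sum_{i=1}^k\log^j\frac{Y_{(i)}}{Y_{(k+1)}}.\tag{1}$$
In all our results this expression is defined with probability tending to 1.

We shall use two hypotheses from [14].

$(M_1)$ There are $\gamma\in\mathbb R$ and a positive function $a$ such that $(U(ty)-U(t))/a(t)\to(y^\gamma-1)/\gamma$ as $t\to\infty$, for all $y>0$.

The limit is read as $\log y$ if $\gamma=0$. Set $q=a/U$, $\gamma_+=\max(\gamma,0)$ and $\gamma_-=\min(\gamma,0)$. The second hypothesis is condition (21) of [14].

$(C)$ For some $\delta>0$,
$$\omega_n:=\sup_{t_n/(1+\delta)\le t\le n_x^{1+\delta}}\left|\log\frac{U_h(t)}{U(t)}\right|=o\left(\frac{q(t_n)}{\sqrt k}\right).$$

The asymptotic variance found in [2, 14] is $V(\gamma)=1+\gamma^2$ for $\gamma\ge0$, and
$$V(\gamma)=\frac{(1-\gamma)^2(1-2\gamma)(1-\gamma+6\gamma^2)}{(1-3\gamma)(1-4\gamma)}\quad\text{for }\gamma<0.$$

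## 3 Main results

### 3.1 Lower bounds in the Gumbel domain

The first bound requires neither $(C)$ nor continuity in the covariate.

$(H)$ There are $0<\lambda_0\le\lambda_1<\infty$ such that, for all $x'$ near $x$, $\overline F(y|x')=\exp(-\int_0^y\lambda(u|x')\,du)$, where $\lambda(\cdot|x')$ is nonincreasing with values in $[\lambda_0,\lambda_1]$.

Under $(H)$ the hazard rate has a positive limit, so $\gamma=0$.

**Theorem 1.** *Assume $(H)$. For every $\zeta>0$,*
$$\liminf_{n\to\infty}\mathbb P\left(\widehat\gamma_n\ge\frac{1-\zeta}{\log^2t_n}\right)\ge\frac12 .$$
*If $k/\log^4t_n\to\infty$, this probability tends to 1.*

Since $t_n\le n$, the error is at least of order $(\log n)^{-2}$. In particular, no choice of bandwidth makes the smoothing bias cancel the tail bias. Under $(C)$ we can say more.

**Theorem 2.** *Assume $(M_1)$ with $\gamma=0$, and $(C)$.*

*(i) If $U(t)=A\log t+b+O(t^{-c})$ for some $A,c>0$ and $b\in\mathbb R$, then*
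$$\widehat\gamma_n=\frac{1+o_{\mathbb P}(1)}{\log^2t_n}+\frac{Z_n}{\sqrt k},\qquad Z_n\xrightarrow{d}\mathcal N(0,1).$$
*Thus $\sqrt k\,\widehat\gamma_n\xrightarrow{d}\mathcal N(0,1)$ if and only if $k=o(\log^4t_n)$.*

*(ii) If $\log(t_{n+1}/t_n)=o(\log^{-2}t_n)$ and $\widehat\gamma_n=o_{\mathbb P}(\log^{-2}t_n)$, then for some $A>0$,*
$$\overline F(y)=y^{1+o(1)}e^{-y/A}\quad\text{as }y\to\infty.$$

Part (i) covers every Gumbel tail admitted by Theorem 2 of [14]. Indeed, if $\gamma=0>\rho$, Theorem 2.3.6 of [7] gives $U(ty)-U(t)=A\log y+O(t^{-c})$ uniformly in $y\in[1,2]$, and one sums over dyadic blocks. For these tails, the bias condition of [14] requires $k=O(\log^2t_n)$.

### 3.2 Polynomial rates in the three domains

The exception left by Theorem 2(ii) does occur, and it has analogues in the other domains. Let $\mathcal W_\gamma$ consist of the following functions, defined for large $t$, with $A,B>0$ arbitrary:

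- if $\gamma>0$, the functions $W(t)=At^\gamma$;
- if $\gamma<1$, the functions
$$W(t)=At^\gamma\,\frac{\sqrt{1+2z}}{\gamma+z}\,e^{-z},\qquad\text{where}\quad Bt=\frac{|z|}{1+2z}\left|1+\frac\gamma z\right|^{1/\gamma}.\tag{2}$$

The last factor is $e^{1/z}$ if $\gamma=0$. For $\gamma\le0$, $z=z(t)$ is the solution decreasing to $-\gamma$ as $t\to\infty$. For $0<\gamma<1$, it is either the positive or the negative solution tending to 0.

These tails are exactly unbiased, in that the population version of (1) equals $\gamma$ at every high threshold. The statistical consequence is the following.

**Proposition 1.** *Every $W\in\mathcal W_\gamma$ is ultimately increasing and satisfies $(M_1)$ with index $\gamma$. If $U(t)=W(t)$ for large $t$, then $(C)$ alone implies $\sqrt k(\widehat\gamma_n-\gamma)\xrightarrow{d}\mathcal N(0,V(\gamma))$.*

To state the converse we require the following of the tuning parameters.

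$(R)$ There is a positive function $\eta$, regularly varying with index $-\theta<0$, such that $\sqrt k\,\eta(t_n)\to1$. Moreover, $\sqrt k\,\log(t_{n+1}/t_n)\to0$.

For example, $(R)$ holds if $X$ has a density on $\mathbb R^d$ which is positive and continuous at $x$, $h=n^{-b}$ with $b>0$, and $k=\lfloor n^c\rfloor$ with $0<c<1-bd$.

**Theorem 3.** *Assume $(M_1)$, $(C)$ and $(R)$. If $0<\gamma<1$, assume also that $\theta\ne\gamma/(1-\gamma)$.*

*(i) If $\gamma\neq1$, then $\sqrt k(\widehat\gamma_n-\gamma)=O_{\mathbb P}(1)$ if and only if*
$$U(t)=W(t)+O(a(t)\eta(t))\quad\text{for some }W\in\mathcal W_\gamma.\tag{3}$$

*(ii) If $\gamma=1$, then $\sqrt k(\widehat\gamma_n-1)=O_{\mathbb P}(1)$ if and only if*
$$t\int_t^\infty\log\left(\frac{U(y)}{Ay}\right)\frac{dy}{y^2}=O(\eta(t))\quad\text{for some }A>0.\tag{4}$$

*(iii) In both cases, $\sqrt k(\widehat\gamma_n-\gamma)\xrightarrow{d}\mathcal N(0,V(\gamma))$ if and only if the corresponding condition holds with $o$ in place of $O$.*

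**Corollary 1.** *Under the assumptions of Theorem 3, suppose that $\sqrt k(\widehat\gamma_n-\gamma)=O_{\mathbb P}(1)$.*

- *If $\gamma=0$, then $\overline F(y)\sim cye^{-y/A}$ for some $c,A>0$.*
- *If $\gamma<0$ and $\theta>|\gamma|$, then for some $b>0$, with $u=bt^\gamma$,*
$$\frac{U(t)}{U(\infty)}=1-u+\frac{\gamma(1+\gamma)}{2(1-\gamma)^2}u^2+o(u^2).$$
- *If $\gamma=1$, then $U(t)=At\,(1+O(\sqrt{\eta(t)}))$ for some $A>0$.*

For $\gamma\le0$, $\gamma\neq-1$, these expansions correspond to $\rho=\gamma$, the case excluded in [14]. For $0<\gamma<1$, the functions (2) have a relative second-order term of order $t^{-\gamma/(1-\gamma)}$. This matches the known zero $\gamma-\gamma\rho+\rho=0$ of the leading bias term [7, 14].

## 4 Examples

Let $X$ have a density on $\mathbb R^d$ which is positive and continuous at $x$. Let $g$ be a positive Hölder function with exponent $\alpha\in(0,1]$. In the first two models, $Y=g(X)Y_0$ with $Y_0$ independent of $X$. Then $\omega_n=O(h^\alpha)$ and $q(t)\sim1/\log t$, so $(C)$ holds when $\sqrt k\,h^\alpha\log t_n\to0$.

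**Model 1.** Let $Y_0$ be exponential. With $k=\lfloor\log^5n\rfloor$ and $h=(\log n)^{-4/\alpha}$, Theorem 2(i) gives $(\log n)^2\,\widehat\gamma_n\to1$ in probability. By Theorem 1, no other tuning improves the rate or the constant.

**Model 2.** Let
$$Y_0=\sqrt{\Lambda(\Lambda+2)}\,e^{-1/\Lambda},\qquad \mathbb P(\Lambda>y)=(1+y/2)e^{-y},\quad y>0.$$
This is (2) with $\gamma=0$, $B=1/2$ and $z=1/y$. Take $h=n^{-1/(2\alpha+d)}$. Then $\sqrt k\,h^\alpha\log t_n\asymp t_n^{-1/2}\log t_n\to0$, so $\sqrt k\,\widehat\gamma_n\xrightarrow{d}\mathcal N(0,1)$ for every intermediate $k$. Rates arbitrarily close to $n^{-\alpha/(2\alpha+d)}$ are therefore attained inside the Gumbel MDA.

**Model 3.** Let $Y$ be independent of $X$, with $U(t)$ the integer nearest to $t^\gamma$, and assume $(R)$ with $\eta(t)=t^{-\theta}$. For $\gamma>1$, condition (3) holds exactly when $\theta\le\gamma$. For $\gamma=1$, the function $U(t)-t$ is periodic with mean zero, so integration by parts shows that the left side of (4), with $A=1$, is $O(t^{-2})$. By Corollary 1, (4) holds exactly when $\theta\le2$. The best exponent thus jumps from 1 to 2 as $\gamma$ decreases to the value 1. For the effect of rounding on the Hill estimator, see Matsui *et al.* [11].

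## 5 Proofs of the main results

### 5.1 Preliminary results

Write $s_n=\log t_n$, $L(s)=\log U(e^s)$ and $L_n(s)=\log U_h(e^s)$. Let $\xi$ be standard exponential and define
$$\mu(s)=\mathbb EL(s+\xi),\quad m=\mu-L,\quad v(s)=\sigma^2(s)=\operatorname{Var}L(s+\xi),\quad \Phi=m+\frac12-\frac{m^2}{2v}.$$
Thus $\Phi$ is the population version of (1). The same quantities built from $L_n$, or from another function $L_*$, carry the corresponding subscript. The symbol $\mathcal O$ stands for either $O$ or $o$, with the same choice throughout an argument.

**Lemma 1.** *Let $L$ be any nondecreasing function on a half-line with $\int^\infty L^2(s)e^{-s}ds<\infty$. Then $\mu$ and $v$ are the only locally absolutely continuous solutions of order $o(e^s)$ of*
$$\mu'=\mu-L,\qquad v'=v-(\mu-L)^2\qquad\text{a.e.}$$
*Moreover, $v(s)=\mathbb Em^2(s+\xi)$ and*
$$m(s+u)\le e^um(s)\quad\text{for }u\ge0.\tag{5}$$
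*Where $v>0$,*
$$\Phi=(\mu+\log\sigma)'\ \text{ a.e.},\qquad (m/\sigma-\sigma)^2=\sigma^2+1-2\Phi.\tag{6}$$

For a random variable $D\ge0$, let $\Gamma_k(D)$ be the statistic (1) with $M^{(j)}$ the $j$th empirical moment of $k$ independent copies of $D$.

**Lemma 2.** *Let $D_n\ge0$ have mean $d_n>0$, with $d_n\to d_\infty<\infty$. Suppose that $D_n/d_n$ has bounded fifth moments and converges in distribution to an atomless variable $D$ with variance $\nu$. Then*
$$\sqrt k\left(\Gamma_k(D_n)-d_n-\frac12+\frac{d_n^2}{2\operatorname{Var}D_n}\right)$$
*is asymptotically centered Gaussian, with variance $\operatorname{Var}[(d_\infty-1/\nu)D+(D-1)^2/(2\nu^2)]>0$.*

From now on we condition on $\{N>k\}$, whose probability tends to 1.

**Lemma 3.** *One can construct $\widehat\gamma_n$ together with a variable $\tau_n$ such that $\sqrt k(\tau_n-s_n)\xrightarrow{d}\mathcal N(0,1)$ and, given $\tau_n=r$, $\widehat\gamma_n$ is distributed as $\Gamma_k(L_n(r+\xi)-L_n(r))$.*

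A conditional probability or expectation which converges to the same limit along every sequence $r_n=s_n+o(1)$ does so uniformly in $|r-s_n|\le k^{-1/4}$. If it is bounded, it can therefore be integrated against the law of $\tau_n$. The same applies to asymptotic lower bounds.

**Lemma 4.** *Under $(M_1)$, $t\mapsto m(\log t)$ is regularly varying with index $\gamma_-$, and*
$$m(s)\sim\frac{q(e^s)}{1-\gamma_-},\qquad m(s)\to\gamma_+,\qquad\frac{m^2(s)}{v(s)}\to1-2\gamma_-.\tag{7}$$
*If $(C)$ also holds, then $\sqrt k(\widehat\gamma_n-\gamma)=Z_n+\beta_n$, where $\beta_n=\sqrt k(\Phi(\tau_n)-\gamma)$, $Z_n\xrightarrow{d}\mathcal N(0,V(\gamma))$ and, for every real $u$,*
$$\mathbb Ee^{iu(Z_n+\beta_n)}=e^{-V(\gamma)u^2/2}\,\mathbb Ee^{iu\beta_n}+o(1).\tag{8}$$

**Lemma 5.** *Assume $(M_1)$, and let $\varepsilon(s)=\eta(e^s)$ with $\eta$ regularly varying of negative index. If $L-L_*=\mathcal O(m\varepsilon)$, then $\Phi-\Phi_*=\mathcal O(\varepsilon)$.*

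The last lemma passes from a sequence of thresholds to all thresholds. It requires no continuity of $U$.

**Lemma 6.** *Assume $(M_1)$. Let $\varepsilon$ be a positive function tending to 0, with $\varepsilon(s+u)\asymp\varepsilon(s)$ uniformly in $|u|\le1$. Suppose that $r_n\to\infty$ and that both $r_{n+1}-r_n$ and $\Phi(r_n)-\gamma$ are $\mathcal O(\varepsilon(r_n))$. Then $\Phi-\gamma=\mathcal O(\varepsilon)$. If $\gamma=1$, then also $v-1=\mathcal O(\varepsilon)$.*

### 5.2 Lower bounds in the Gumbel domain

**Proof of Theorem 1.** Mixtures of log-convex survival functions are log-convex, by Hölder's inequality (see Proschan [13]). The bounds $e^{-\lambda_1u}\le\overline F(y+u|x')/\overline F(y|x')\le e^{-\lambda_0u}$ also pass to mixtures. Hence, for large $n$, the function $\phi(s)=U_h(e^s)$ is convex, vanishes at $0+$, and has slopes in $[1/\lambda_1,1/\lambda_0]$.

Take $r=r_n=s_n+o(1)$ and set $D(u)=\log(\phi(r+u)/\phi(r))$. Then
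$$\log(1+u/r)\le D(u)\le\lambda_1u/(\lambda_0r).$$
Put $e_j=\mathbb ED^j(\xi)$. It follows that $(1+o(1))/r\le e_1=O(1/r)$ and $e_j=O(e_1^j)$.

Fix $u\ge0$ and let $p=e^{-D(u)}$. Convexity gives $\phi(r+u+\xi)-\phi(r+u)\ge\phi(r+\xi)-\phi(r)$, so
$$m_n(r+u)\ge\mathbb EK(D(\xi)),\qquad K(y)=\log(1-p+pe^y).$$
For $y\ge0$ we have $K'\in[p,1]$ and $K'''=K'(1-K')(1-2K')$, whence $|K'''|\le1-p$. By Taylor's formula,
$$m_n(r+u)\ge pe_1+\tfrac12p(1-p)e_2-\tfrac16(1-p)e_3.$$
The inequality $y^2\ge y_0^2+2y_0(y-y_0)$ with $y_0=pe_1$ now yields
$$m_n^2(r+u)\ge p^2e_1^2+p^2(1-p)e_1e_2-\tfrac13(1-p)e_1e_3.$$

Uniformly in $D\ge0$, we have $p^2=1-2D+2D^2+O(D^3)$, $p^2(1-p)=D+O(D^2)$ and $1-p\le D$. Integrating against $e^{-u}du$ and using Lemma 1 gives
$$v_n(r)/e_1^2\ge1-2e_1+3e_2-O(e_1^3).$$
In particular $e_2=e_1^2+v_n(r)\ge2e_1^2-O(e_1^3)$. Substituting this bound and inverting, we get $e_1^2/v_n(r)\le1+2e_1-2e_1^2+O(e_1^3)$. Therefore
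$$\Phi_n(r)\ge e_1^2-O(e_1^3)\ge(1+o(1))s_n^{-2}.\tag{9}$$

On compact sets, the slopes of $u\mapsto D(u)/e_1$ are bounded away from zero and infinity. Every subsequence thus has a further subsequence along which this function converges to a strictly increasing limit, and Lemma 2 applies there. Consequently, given $\tau_n=r_n$, the variable $\sqrt k(\widehat\gamma_n-\Phi_n(r_n))$ is tight and is nonnegative with probability tending to $1/2$. Both assertions follow from (9). ∎

**Proof of Theorem 2.** (i) Let $L_*(s)=\log(As+b)$ and $y=A/(As+b)$. Expanding the first two moments of $\log(1+y\xi)$ gives
$$m_*=y-y^2+2y^3+O(y^4),\qquad v_*=y^2\,(1-4y+17y^2+O(y^3)).$$
Thus $m_*^2/v_*=1+2y-4y^2+O(y^3)$ and $\Phi_*=y^2+O(y^3)$. Lemma 5 with $\eta(t)=t^{-c/2}$ shows that $\Phi(s)\sim s^{-2}$. Lemma 4 concludes.

(ii) By (8), $\sqrt k\,\widehat\gamma_n$ cannot tend to 0 in probability along any subsequence. Hence $k^{-1/2}=o(s_n^{-2})$, and so $\Phi(\tau_n)=o_{\mathbb P}(s_n^{-2})$. The event $\{\sqrt k|\tau_n-s_n|\le1\}$ has a positive limiting probability. We can therefore choose nonrandom $r_n$ with $|r_n-s_n|\le k^{-1/2}$ and $\Phi(r_n)=o(s_n^{-2})$. Lemma 6 gives $\Phi(s)=o(s^{-2})$.

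By (6) and (7), there is $A>0$ such that
$$e^\mu\sigma=A(1+o(1/s)),\qquad m/\sigma=1+\sigma+O(\sigma^2+s^{-2}).$$
Since $(e^\mu)'=e^\mu\sigma\cdot m/\sigma$, we first obtain $e^\mu\sim As$ and $\sigma\sim1/s$, and then $(e^\mu)'=A(1+(1+o(1))/s)$. Therefore
$$U(e^s)=e^{\mu-m}=e^\mu+O(1)=A\,(s+(1+o(1))\log s).$$
Inverting gives $-\log\overline F(y)=y/A-(1+o(1))\log y$. ∎

### 5.3 Polynomial rates

**Proof of Proposition 1.** Regard $z$ as a function of $s=\log t$, with $z\equiv0$ for $W(t)=At^\gamma$. Logarithmic differentiation of the second equation in (2) shows that it is the integrated form of
$$z'=-\frac{z(\gamma+z)(1+2z)}{1-\gamma+z}.\tag{10}$$
Set $L_*(s)=\log W(e^s)$ and
$$\tilde m=\gamma+z,\qquad\tilde\sigma=\tilde m/\sqrt{1+2z},\qquad\tilde\mu=L_*+\tilde m.$$
Equation (10) says that $(\log\tilde\sigma)'=-z$. Also, $\tilde\mu+\log\tilde\sigma-\gamma s$ is constant by the definition of $W$. Hence $\tilde\mu'=\tilde m$ and $(\tilde\sigma^2)'=\tilde\sigma^2-\tilde m^2$. Moreover,
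$$L_*'=(\gamma+z)\left(1+\frac{z(1+2z)}{1-\gamma+z}\right),$$
so $t^{1-\gamma}W'(t)$ has a finite positive limit. Thus $W$ is ultimately increasing and satisfies $(M_1)$.

The uniqueness in Lemma 1 gives $m_*=\tilde m$ and $\sigma_*=\tilde\sigma$. Therefore
$$\Phi_*(s)=\gamma+z+\tfrac12-\tfrac12(1+2z)=\gamma\quad\text{for all large }s,\tag{11}$$
and Lemma 4 completes the proof. ∎

**Proof of Theorem 3.** Put $\varepsilon(s)=\eta(e^s)$.

*Step 1: reduction to $\Phi$.* By Lemma 4, $\sqrt k(\widehat\gamma_n-\gamma)$ is tight if and only if $\beta_n=O_{\mathbb P}(1)$. By (8), it converges to $\mathcal N(0,V(\gamma))$ if and only if $\beta_n=o_{\mathbb P}(1)$. We claim that $\beta_n=\mathcal O_{\mathbb P}(1)$ is equivalent to
$$\Phi(s)-\gamma=\mathcal O(\varepsilon(s)).\tag{12}$$

Condition (12) is sufficient because $\tau_n-s_n\to0$ in probability. Conversely, consider the event $\{\sqrt k|\tau_n-s_n|\le c_1,\ |\beta_n|\le c_2\}$. In the $O$ case, it has positive probability for large $n$ when $c_1=1$ and $c_2$ is large. In the $o$ case, this holds for all $c_1,c_2>0$, and hence for some sequences $c_1,c_2\to0$. We obtain nonrandom $r_n$ such that $r_n-s_n$ and $\Phi(r_n)-\gamma$ are $\mathcal O(k^{-1/2})$. Condition $(R)$ and Lemma 6 give (12).

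Since $\eta$ has negative index, (6) and (12) imply that, for some constant $c$,
$$\mu+\log\sigma=\gamma s+c+\mathcal O(\varepsilon).\tag{13}$$

*Step 2: the case $\gamma\ne1$.* By (7), the $\mathcal O$ version of (3) means that $L-L_*=\mathcal O(m\varepsilon)$, where $L_*(s)=\log W(e^s)$. It implies (12), by Lemma 5 and (11).

Assume now (12). By (7), $m/\sigma-\sigma$ has a nonzero limit with the sign of $1-\gamma$. So (6) gives
$$m/\sigma=R(\sigma)+\mathcal O(\varepsilon),\qquad R(y)=y+\operatorname{sign}(1-\gamma)\sqrt{y^2+1-2\gamma}.$$
The function $R$ is smooth and positive near $\gamma_+=\lim\sigma$. Thus $\ell=\log\sigma$ satisfies, almost everywhere,
$$\ell'=\Phi-m=G(\ell)+f_0,\qquad G(y)=\gamma-e^yR(e^y),\qquad f_0=\mathcal O(\varepsilon).$$
Since $R'(y)=R(y)/(R(y)-y)$, we have $G'(\ell(s)+y)\to-\kappa$ as $s\to\infty$ and $y\to0$, where $\kappa=\gamma_+/(1-\gamma)$. Our assumptions ensure that $\kappa\neq\theta$.

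We look for an exact solution of $\ell_*'=G(\ell_*)$ close to $\ell$. Consider the Banach space of measurable functions $f=\mathcal O(\varepsilon)$ on $[s_0,\infty)$ with finite norm $\|f\|=\sup|f|/\varepsilon$. Define
$$Tf(s)=\begin{cases}-\displaystyle\int_s^\infty e^{\kappa(u-s)}f(u)\,du&\text{if }\theta>\kappa,\\[2mm]\displaystyle\int_{s_0}^se^{\kappa(u-s)}f(u)\,du&\text{if }\theta<\kappa.\end{cases}$$
Then $(Tf)'=-\kappa Tf+f$. By Potter's bounds, $T$ maps the space into itself, with norm at most a constant $c_T$ for all large $s_0$.

The functions in the ball of radius $2c_T\|f_0\|$ are uniformly small when $s_0$ is large. For such $s_0$, the map
$$f\mapsto T\big(G(\ell+f)-G(\ell)+\kappa f-f_0\big)$$
is therefore $1/2$-Lipschitz on this ball and sends it into itself. Its fixed point $f$ yields a solution $\ell_*=\ell+f=\ell+\mathcal O(\varepsilon)$ of $\ell_*'=G(\ell_*)$.

With $c$ as in (13), set
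$$\tilde m=e^{\ell_*}R(e^{\ell_*}),\qquad\tilde\mu=\gamma s+c-\ell_*,\qquad L_*=\tilde\mu-\tilde m.$$
Then $m-\tilde m=\mathcal O(m\varepsilon)$, $\tilde\mu'=\tilde m$ and $\mu-\tilde\mu\to0$. Since $m\varepsilon$ is regularly varying with negative index as a function of $e^s$,
$$\mu(s)-\tilde\mu(s)=-\int_s^\infty(m-\tilde m)=\mathcal O(m(s)\varepsilon(s)).$$
Hence $L-L_*=\mathcal O(m\varepsilon)$.

It remains to identify $L_*$. Let $z=\tilde m-\gamma$, so that $z>-\gamma$ and $z\to-\gamma_-$. The identity $R(y)^2=2yR(y)+1-2\gamma$ gives $e^{\ell_*}=(\gamma+z)/\sqrt{1+2z}$. Since $\ell_*'=-z$, the function $z$ solves (10). By uniqueness for this equation, there are two cases.

- If $z\equiv0$, then $\gamma>0$ and $e^{L_*}$ is a multiple of $t^\gamma$.
- If $z$ never vanishes, then $\gamma<1$: for $\gamma>1$, (10) would give $z'/z\to\gamma/(\gamma-1)>0$, contradicting $z\to0$. Integrating (10) gives the second equation of (2), and $L_*=\gamma s+c-\ell_*-\gamma-z$ gives the first.

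This proves the $\mathcal O$ version of (3).

*Step 3: the case $\gamma=1$.* Put $z=m-1$ and $w=v-1$. Both tend to 0, and
$$2v(\Phi-1)=(1+2z)w-z^2.\tag{14}$$
At $t=e^s$, the left side of (4) equals $\Delta(s)=\mu(s)-s-1-\log A$.

If (12) holds, then $w=\mathcal O(\varepsilon)$ by Lemma 6 with $r_n=s_n$. So (13) gives $\Delta=\mathcal O(\varepsilon)$ for a suitable $A$.

Conversely, suppose that $\Delta=\mathcal O(\varepsilon)$. We have $\Delta'=z$. By (5), there is a constant $c_0$ such that $z(s+u)\le z(s)+c_0u$ for $0\le u\le1$ and large $s$. Integrating on each side of $s$ gives, for $0<u\le1$,
$$\frac{\Delta(s+u)-\Delta(s)}u-c_0u\le z(s)\le\frac{\Delta(s)-\Delta(s-u)}u+c_0u.$$
Optimizing over $u$ yields
$$z^2(s)=O\Big(\sup_{|u|\le1}|\Delta(s+u)|\Big)=\mathcal O(\varepsilon(s)).\tag{15}$$
By Lemma 1 and an integration by parts,
$$w(s)=\mathbb E[2z(s+\xi)+z^2(s+\xi)]=2\,\mathbb E\Delta(s+\xi)-2\Delta(s)+\mathbb Ez^2(s+\xi)=\mathcal O(\varepsilon(s)).$$
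Now (14) gives (12). ∎

**Proof of Corollary 1.** If $\gamma=0$, then (2) gives $W(e^s)=A(s+\log s+\log B+o(1))$. Since $a$ is slowly varying, $a\eta\to0$, and $U$ has the same expansion. Inverting it gives the claim.

If $\gamma<0$, expand (2) in $y=\gamma+z$. For a suitable $b>0$,
$$\log\frac{W(t)}{W(\infty)}=\frac{1-\gamma}\gamma y+\left(\frac{1-\gamma}{2\gamma^2}-\frac1{1-2\gamma}\right)y^2+O(y^3),$$
$$u=bt^\gamma=-\frac{1-\gamma}\gamma y\left[1+\left(\frac{1-\gamma}\gamma-\frac{2\gamma}{1-2\gamma}\right)y+O(y^2)\right].$$
Eliminating $y$ gives
$$\log\frac{W(t)}{W(\infty)}=-u-\frac{1-3\gamma}{2(1-\gamma)^2}u^2+O(u^3).$$
We exponentiate and note that $a(t)\eta(t)=o(t^{2\gamma})$ when $\theta>|\gamma|$.

If $\gamma=1$, use $L(s)=s+\log A+\Delta(s)-z(s)$ and (15). ∎

## 6 Proofs of the auxiliary results

**Proof of Lemma 1.** The differential equations follow by differentiating $e^s\int_s^\infty L^j(u)e^{-u}du$ for $j=1,2$. Both $\mu$ and $v$ are $o(e^s)$, and two solutions of either equation differ by a multiple of $e^s$. Integrating $(e^{-s}v)'=-e^{-s}m^2$ gives $v(s)=\mathbb Em^2(s+\xi)$, a classical identity for the mean residual life (see Hall and Wellner [8]). The function $e^{-s}m(s)=\int_s^\infty(L(u)-L(s))e^{-u}du$ is nonincreasing, which is (5). Finally, (6) follows from $(\log\sigma)'=\frac12-m^2/(2v)$ and the definition of $\Phi$. ∎

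**Proof of Lemma 2.** The first four moments of $D_n/d_n$ converge to those of $D$. Lyapunov's central limit theorem applies to the first two empirical moments of $D_n/d_n$. We then use the delta method for the map $(y_1,y_2)\mapsto d_ny_1+\frac12-y_1^2/(2(y_2-y_1^2))$. The limiting variance is positive because a nonconstant polynomial of an atomless variable is not almost surely constant. ∎

**Proof of Lemma 3.** As in Lemma 2 of [14], the local log-responses can be written $L_n(\xi_1),\dots,L_n(\xi_N)$, with independent standard exponential $\xi_i$ that are independent of $N$. Let $\tau_n$ be the $(k+1)$th largest of $\xi_1,\dots,\xi_N$. Given $N$ and $\tau_n$, the $k$ excesses over $\tau_n$ form an ordered standard exponential sample, which gives the conditional law.

Before conditioning on $N>k$, the number of $\xi_i$ exceeding $s_n+u/\sqrt k$ is binomial, with mean $k-u\sqrt k+O(1)$ and success probability tending to 0. Since $\tau_n\le s_n+u/\sqrt k$ exactly when this number is at most $k$, the normal limit follows. ∎

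**Proof of Lemma 4.** Under $(M_1)$, $q$ is regularly varying with index $\gamma_-$ and tends to $\gamma_+$. Furthermore,
$$\frac{L(s+u)-L(s)}{q(e^s)}\to\frac{e^{\gamma_-u}-1}{\gamma_-}\quad\text{as }s\to\infty,$$
and the left side is $O(e^{u/6})$ uniformly in $u\ge0$ and large $s$. These facts are Lemma 1.2.9 of [7] and inequality (23) of [14]. Dominated convergence gives (7).

Let $r_n=s_n+o(1)$. Lemma 2 applies to $D_n=L(r_n+\xi)-L(r_n)$, with $d_\infty=\gamma_+$ and $D=(1-\gamma_-)(e^{\gamma_-\xi}-1)/\gamma_-$. The resulting variance is $V(\gamma)$, as computed in [2].

With probability $1-O(n_x^{-\delta})$, $r_n$ and all $k$ values $r_n+\xi_i$ lie in $[s_n-\log(1+\delta),(1+\delta)\log n_x]$. On this event, replacing $L$ by $L_n$ changes the empirical mean and standard deviation by at most $2\omega_n=o(m(r_n)/\sqrt k)$. It therefore changes $\Gamma_k$ by $o_{\mathbb P}(k^{-1/2})$.

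Hence the law of $Z_n$ given $\tau_n=r_n$ tends to $\mathcal N(0,V(\gamma))$. As $\beta_n$ is a function of $\tau_n$, integrating conditional characteristic functions gives the remaining claims. ∎

**Proof of Lemma 5.** By regular variation with negative index, $\sup_{u\ge s}|L(u)-L_*(u)|=\mathcal O(m(s)\varepsilon(s))$. The same bound holds for $m-m_*$ and $\sigma-\sigma_*$. By (7), $m$ is bounded and $\sigma\asymp m$, so the result follows. ∎

**Proof of Lemma 6.** Keeping only the strict record values of $(r_n)$ preserves the assumptions, so we take this sequence to be increasing. We call its terms grid points.

*The case $\gamma\ne1$.* Let $r_n\le s\le r_{n+1}$ and $d=r_{n+1}-r_n$. Since $v'/v$ is bounded, $v(r)=v(s)(1+O(d))$ on $[r_n,r_{n+1}]$. On this interval, (7) then gives $\log m(r)=\log m(s)+o(1)$, and
$$\Phi(r)=f(\log m(r))+O(d),\qquad f(y)=e^y+\frac12-\frac{e^{2y}}{2v(s)}.$$
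For $y=\log m(s)+o(1)$ we have $f'(y)\to\gamma_+-1+2\gamma_-\ne0$. The mean value theorem gives $\log m(r_{n+1})-\log m(r_n)=\mathcal O(\varepsilon(s))$. By (5),
$$\log m(r_{n+1})-d\le\log m(s)\le\log m(r_n)+d.\tag{16}$$
Therefore $\Phi(s)=\Phi(r_n)+\mathcal O(\varepsilon(s))$, as required.

*The case $\gamma=1$.* Let $z=m-1$ and $w=v-1$. By the identity (14),
$$(1+2z)w=z^2+\mathcal O(\varepsilon)\quad\text{at grid points}.\tag{17}$$
So the negative part of $w$ is $\mathcal O(\varepsilon)$ there.

For an upper bound, let $s$ be a large grid point. Let $r_j$ maximize $w(r)-(r-s)^2/4$ over the grid points in $[s-1,s+1]$. Since $w\to0$, we have $r_j-s\to0$, so $r_{j-1}$ and $r_{j+1}$ also lie in this interval. Put $d=r_{j+1}-r_{j-1}=\mathcal O(\varepsilon(s))$.

By maximality, the average of $w'$ is at least $(r_j-s)/2-d$ on $[r_{j-1},r_j]$ and at most $(r_j-s)/2+d$ on $[r_j,r_{j+1}]$. By (5), $w'=v-m^2$ is at most $(v-m^2)(r_j)+O(d)$ on the first interval and at least $(v-m^2)(r_j)-O(d)$ on the second. Hence, at $r_j$,
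$$w-2z-z^2=v-m^2=(r_j-s)/2+O(d).$$
Once $|z|\le1/2$, this implies $|z|\le|r_j-s|/3+|w|+O(d)$, and so
$$z^2\le\tfrac29(r_j-s)^2+O(w^2+d^2).$$
Since $2/9<1/4$, inserting this in (17) gives $w(r_j)\le(r_j-s)^2/4+\mathcal O(\varepsilon(s))$. By maximality, $w(s)\le w(r_j)-(r_j-s)^2/4$, so the positive part of $w(s)$ is also $\mathcal O(\varepsilon(s))$.

Thus $w$, and by (17) also $z^2$, are $\mathcal O(\varepsilon)$ at grid points. The first bound extends to all points because $w'$ is bounded, and the second by (16). Identity (14) completes the proof. ∎

## References

[1] Daouia, A., Gardes, L., Girard, S. (2013). On kernel smoothing for extremal quantile regression, *Bernoulli* **19**(5B): 2557–2589.

[2] Dekkers, A.L.M., Einmahl, J.H.J., de Haan, L. (1989). A moment estimator for the index of an extreme-value distribution, *Annals of Statistics* **17**(4): 1833–1855.

[3] Drees, H., Ferreira, A., de Haan, L. (2004). On maximum likelihood estimation of the extreme value index, *Annals of Applied Probability* **14**(3): 1179–1201.

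[4] Gardes, L., Stupfler, G. (2014). Estimation of the conditional tail index using a smoothed local Hill estimator, *Extremes* **17**: 45–75.

[5] Geluk, J., de Haan, L., Resnick, S., Stărică, C. (1997). Second-order regular variation, convolution and the central limit theorem, *Stochastic Processes and their Applications* **69**: 139–159.

[6] Ghosh, S., Resnick, S.I. (2010). When does the mean excess plot look linear?, arXiv:1011.6447.

[7] de Haan, L., Ferreira, A. (2006). *Extreme Value Theory: An Introduction*, Springer, New York.

[8] Hall, W.J., Wellner, J.A. (1981). Mean residual life, in *Statistics and Related Topics*, North-Holland, 169–184.

[9] Kerkyacharian, G., Picard, D. (2002). Minimax or maxisets?, *Bernoulli* **8**(2): 219–253.

[10] Lo, G.S. (2012). How many statistics are needed to characterize the univariate extremes, arXiv:1201.5962.

[11] Matsui, M., Mikosch, T., Tafakori, L. (2013). Estimation of the tail index for lattice-valued sequences, *Extremes* **16**: 429–455.

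[12] Mason, D.M. (1982). Laws of large numbers for sums of extreme values, *Annals of Probability* **10**: 754–764.

[13] Proschan, F. (1963). Theoretical explanation of observed decreasing failure rate, *Technometrics* **5**: 375–383.

[14] Stupfler, G. (2013). A moment estimator for the conditional extreme-value index, *Electronic Journal of Statistics* **7**: 2298–2343. Statements and equations are numbered as in the preprint hal-00846594v1.
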